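# Solving Semidefinite Programs Exactly from a Sublinear Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear time algorithms for semidefinite programming return approximate solutions, and the number of entries they read grows polynomially with the inverse accuracy. We show that an exact optimum can be found from a sublinear number of entries. Up to logarithmic factors, we determine how many entries are needed as a function of the slacks of the constraints at the optimum. As a consequence, if the right-hand sides of an arbitrary normalized program carry Gaussian noise of size $\sigma$, then $\tilde O((m+n^2)/\sigma^2)$ of its $mn^2$ entries suffice to find its exact optimum. We also give an implementation whose running time is poly-logarithmic in the accuracy, and an application to learning a distance metric.

## 1 Introduction

A semidefinite program (SDP) with $m$ constraints on $n\times n$ matrices has about $mn^2$ entries, and in large learning problems even one pass over them is expensive. Garber and Hazan [1] showed that an $\epsilon$-approximate solution of a normalized SDP can be computed from $\tilde O((m+n^2)/\epsilon^2)$ entries. They argued that an approximation is enough when the data is noisy, and they identified the dependence on $\epsilon$ as the weak point of the method. Once $\epsilon\le 1/n$, the bound exceeds the size of the input.

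In this work we remove the dependence of the number of entries on the accuracy. Let $\Delta_i$ be the slack of the $i$th constraint at an optimal solution. Let $\kappa$ be the largest $k$ such that at least $k$ constraints have slack at most $1/\sqrt k$. We give an algorithm that finds an exact optimum from $\tilde O(H)$ entries, where

$$
H=m+\sum_{i=1}^m\min\{n^2,\Delta_i^{-2}\}+n^2\kappa .
$$

The algorithm is told nothing about the slacks. It reads $\tilde O(\kappa)$ constraints in full, and all the optimization problems it solves involve only these. It needs no uniqueness, strict complementarity or condition number bound. We also prove that $\Omega(H)$ entries are necessary, for every vector of slacks with $\kappa\ge16$.

Some programs have $H=\Theta(mn^2)$, but $H$ is sublinear under mild conditions.

- **A gap.** If all but $k$ slacks are at least $\gamma\in(0,1]$, then $H=O((m+n^2)/\gamma^2+n^2k)$. Relaxing a feasible system by $\epsilon$ gives $k=0$ and $\gamma=\epsilon$, which recovers the number of entries read in [1].
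- **Bounded density.** If for every $\gamma$ at most $k+O(m\gamma)$ slacks are at most $\gamma$, then $H=O(mn+n^2m^{2/3}+n^2k)$.
- **Noise.** If the right-hand sides of any program are perturbed by Gaussians of standard deviation $\sigma$, then $H=\tilde O((m+n^2)/\sigma^2)$. The exact optimum of a noisy program thus needs no more entries than [1] reads to approximate it to the noise level.

The difficulty is that $H$ describes only the optimum. An approximate solution may lie far from the optimum, so it does not reveal which constraints matter. On its way an algorithm may also cross regions where almost all constraints are nearly tight.

### 1.1 Related Work

Sublinear algorithms were given for matrix games in [2], for linear classification in [3], and for SDP in [1, 4, 5]. Sparse SDPs are treated in [6]. All of these depend polynomially on $1/\epsilon$. High-accuracy solvers such as [7] read the whole input, as do Clarkson's constraint sampling [8] and safe screening [9]. Exact equilibria of matrix games can be found from few entries when they have small support [10]. Our solutions may be dense.

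Sums of the form $\sum_i\Delta_i^{-2}$ are familiar from best-arm identification [11] and from its use in finding one nearest neighbor by sampling coordinates [12]. Adaptive sampling of the right-hand sides of a linear program with a known matrix is studied in [13]. We know of no earlier bound of this type for the entries of a linear or semidefinite program.

We use several known ideas. The $\ell_2$-sampling estimator is from [3]. Sampling from differences of iterates appears in [14], and at several scales in [15]. Repeated optimization over a small ball is studied in [16], and its finite termination in [17]. Combining two shallow cuts recursively into a deeper one is due to Chubanov [18]. Our noise model is a form of smoothed analysis [19] in which, as in [20], only the right-hand sides are perturbed.

## 2 Preliminaries

We write $A\circ X=\sum_{j,l}A(j,l)X(j,l)$ and $\|X\|=\sqrt{X\circ X}$. All matrices are symmetric unless stated otherwise. The failure probability is $\delta\le1/3$, and $m\ge2$. The notation $\tilde O(\cdot)$ hides factors poly-logarithmic in $m,n,1/\delta$. It never hides a dependence on the accuracy.

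We consider the program

$$
\text{maximize } C\circ X\quad\text{subject to}\quad s_i(X):=A_i\circ X-b_i\ge0\ \ (i\in[m]),\qquad X\in\mathcal K, \tag{1}
$$

where $\|C\|,\|A_i\|\le1$ and $\mathcal K$ is a known compact convex subset of the unit ball. The main examples are the two sets used in [1],

$$
\mathcal T=\{X\succeq0:\operatorname{Tr}X\le1\},\qquad \mathcal P=\{X\succeq0:\|X\|\le1\}.
$$

A *query* reveals one input number. An algorithm *solves* (1) if it returns an optimal solution or correctly reports infeasibility. When counting queries we allow it to solve exactly any convex program whose data it has already read. Arithmetic cost is treated separately in Theorem 3.1.

Our query bounds hold in any Euclidean space, so they also cover linear programs over a ball. We assume that the objective and each constraint are described by at most $D$ numbers, and that one entry of $A_i$ costs $O(1)$ queries. For a general SDP, $D=n^2$.

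If (1) is feasible, fix any optimal solution $X^*$ and put

$$
\Delta_i=s_i(X^*),\qquad H=m+\sum_i\min\{D,\Delta_i^{-2}\}+D\kappa .
$$

Here $\kappa$ is as in the introduction, with $\kappa=1$ if no $k\ge1$ qualifies. At most $\kappa$ slacks are at most $1/\sqrt{\kappa+1}$, so

$$
H=O((m+D)\kappa). \tag{2}
$$

The max-min problem $\max_{X\in\mathcal K}\min_i s_i(X)$ of [1], with $|b_i|\le2$, is a special case of (1). Add a variable $z\in[-4,4]$, maximize $z$ subject to $s_i(X)\ge z$, and rescale by constants. The resulting program has a point at which every slack is $\Omega(1)$.

**Lemma 2.1.** *Given $U$ with $\|U\|\le\rho$, and $0<\tau\le\rho$, one can draw $O(\rho^2\tau^{-2}\log(1/\delta'))$ random positions with the following property. For each fixed $A$ with $\|A\|\le1$, the entries of $A$ at these positions give an estimate of $A\circ U$ with error at most $\tau$, with probability at least $1-\delta'$.*

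*Proof.* Assume $U\ne0$ and draw $(j,l)$ with probability $U(j,l)^2/\|U\|^2$. The variable $A(j,l)\|U\|^2/U(j,l)$ has mean $A\circ U$ and second moment at most $\rho^2$. Take a median of means. $\square$

**Learning pseudo-metrics.** We are given difference vectors $v_i\in\mathbb R^n$ with $\|v_i\|\le1$, labels $y_i\in\{-1,1\}$ and thresholds $\theta_i\in[0,1]$. The problem is

$$
\max_{X\in\mathcal P}\ \min_{i\in[m]}\ y_i(\theta_i-v_i^\top Xv_i). \tag{3}
$$

In [1] all thresholds equal 1. This is a max-min problem with $A_i=-y_iv_iv_i^\top$ and $D=O(n)$.

## 3 Algorithm for General SDP

The algorithm moves a point $X$ in steps of length at most $r$. It keeps a set $S$ of constraints that have been read in full. Every other constraint has a *level* $j$, and its slack is tracked by sampling to accuracy about $r_j=2^{j/2}r$. Lower levels are more accurate and more expensive.

If all unread constraints have large estimated slack, they hold throughout the ball of radius $r$ around $X$. We can then optimize exactly over this ball using only $S$. This either finds the optimum or decreases $\|X-X^*\|^2$ by $r^2$, however flat the objective is.

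Otherwise some constraint raises an *alarm*. Usually we just lower its level. With probability proportional to the cost of doing so, we instead read the constraint and push $X$ toward its feasible side. If the constraint is slack at $X^*$, the push brings $X$ closer to $X^*$. In this way the effort spent on irrelevant constraints is paid for by progress.

Tracking is cheap only if the path of $X$ is regular. We therefore group the steps into dyadic blocks, and shorten the displacement of each block of $2^h$ steps to length at most $r_h$. We use $\operatorname{clip}(U,\rho)=U\cdot\min\{1,\rho/\|U\|\}$, with $\operatorname{clip}(0,\rho)=0$.

---

**Algorithm 1** ExactSDP

1. Read $C$ and $b$. Let $W\leftarrow m$. Let $T$ be the least power of two above $c\log(m/\delta)$, for a large constant $c$.
2. **Repeat** (each repetition is a *run*):
   - Let $L\leftarrow\log_2T$ and $r\leftarrow4/\sqrt T$.
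   - For $0\le j\le L$, let $r_j\leftarrow2^{j/2}r$ and $w_j\leftarrow\min\{D,T/2^j\}$.
   - Let $p_0\leftarrow1$, and $p_j\leftarrow\min\{1,w_jT/W\}$ for $j\ge1$.
   - Let $S\leftarrow\emptyset$, put all constraints at level $L$, and call Block$(0,L)$.
   - **If** at least $T/2$ constraints were read at level 0, double $T$. **Else if** $W<16mT$, double $W$. **Else halt** with "infeasible".

**Block**$(X,h)$

1. **If** $h=0$, let $Y\leftarrow$ Step$(X)$. **Else** let $Y\leftarrow$ Block$($Block$(X,h-1),h-1)$.
2. **Return** $X+\operatorname{clip}(Y-X,r_h)$.

**Step**$(X)$

1. **While** some $i\notin S$, at level $j$, has estimated slack $\hat s_i<8r_j$ (an *alarm* $(i,j)$):
   - With probability $p_j$, read $A_i$, add $i$ to $S$, and **return** $X+\frac{r^2}{100r_j}A_i$.
   - Otherwise move $i$ to level $j-1$.
2. **Return** Local$(X)$.

**Local**$(X)$

1. Let $\mathcal K_S=\{Z\in\mathcal K:s_i(Z)\ge0\text{ for all } i\in S\}$. **If** it is empty, **halt** with "infeasible".
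2. **If** $\operatorname{dist}(X,\mathcal K_S)>r$, move $X$ by $r$ toward its nearest point in $\mathcal K_S$ and **return** the result.
3. Let $Y$ maximize $C\circ Z$ over $\{Z\in\mathcal K_S:\|Z-X\|\le r\}$.
4. **If** $Y$ also maximizes $C\circ Z$ over $\mathcal K_S$, **halt** with output $Y$. **Else return** $Y$.

---

It remains to define $\hat s_i$. When a block of height $h$ finishes, its displacement $U$ has norm at most $r_h$. For each $j\le h$ we then draw positions for $U$ by Lemma 2.1, with $\rho=r_h$ and $\tau=r_j/L$. The positions are shared by all constraints. Entries are queried only when needed, and all entries and estimates are stored.

Number the steps of a run $t=0,\dots,T-1$, and let $X_t$ be the argument of step $t$. Then $X_t$ is a sum of displacements of finished blocks, one of height $h$ for each term $2^h$ in the binary expansion of $t$. For a constraint at level $j$, we let $\hat s_i$ be $-b_i$ plus the level-$j$ estimates of $A_i\circ U$ over those of these blocks that have height at least $j$.

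Section 4 shows that the algorithm solves (1) with $\tilde O(H)$ queries. The next theorem bounds the time needed for a solution of high accuracy. We count an eigendecomposition as $O(n^3)$ operations.

**Theorem 3.1.** *Let $\mathcal K\in\{\mathcal T,\mathcal P\}$ and $0<\epsilon\le1/2$. Suppose that some point of $\mathcal K$ has all slacks at least $\epsilon$. With probability at least $1-\delta$, a variant of ExactSDP finds $X\in\mathcal K$ with $C\circ X\ge C\circ X^*-\epsilon$ and $\min_is_i(X)\ge-\epsilon$ in time*

$$
\tilde O\Big(m+\sum_i\min\{\kappa,\Delta_i^{-2}\}+n^3\operatorname{poly}(\kappa)\log^2(1/\epsilon)\Big).
$$

This is sublinear when $\kappa\ll n^2$ and $m\gg n\operatorname{poly}(\kappa)\log^2(1/\epsilon)$. The term $n^3$ reflects the fact that, even without constraints, (1) asks for a top eigenvector to high accuracy.

The number of queries cannot be improved by more than logarithmic factors.

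**Theorem 3.2.** *Consider any algorithm that solves every instance of (1) with probability at least $2/3$, where $D=n^2$ and $n\ge2$.*

*(i) Take any instance with all $\|A_i\|\le1/2$ and a unique optimum $X^*\neq0$, and let $\mu=\max_{j,l}|X^*(j,l)|$. On this instance the expected number of queries is at least*

$$
\frac13\sum_i\max\Big\{1,\frac{\|X^*\|^2}{4\Delta_i^2+2\mu^2}\Big\}.
$$

*(ii) Let $\mathcal K=\mathcal P$. For every nonnegative vector $(\Delta_i)$ with $\kappa\ge16$, there is an instance that has an optimal solution with these slacks and on which the expected number of queries is $\Omega(H)$.*

Part (i) concerns individual instances. When $\|X^*\|=\Omega(1)$, $\mu=O(1/n)$ and $m\ge n^2\kappa$, its bound is $\Omega(H)$. In that case even a correct algorithm designed for the given instance saves only logarithmic factors. Both theorems are proved in the appendix.

## 4 Analysis

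The value $T$ is doubled only if $T\le2m$, and $W$ only if $W<16mT$. Hence the algorithm always halts, after $\tilde O(1)$ runs, and $L=\tilde O(1)$ throughout. Our first lemma concerns the estimates.

**Lemma 4.1.** *With probability at least $1-\delta/2$, every estimate made at a level $j$ in a step $t$ satisfies $|\hat s_i-s_i(X_t)|\le4r_j$. In one run, tracking one constraint at level $j$ takes $\tilde O(T/2^j)$ queries and time.*

*Proof.* Each displacement is determined before its positions are drawn. There are $\operatorname{poly}(m,\log(1/\delta))$ combinations of a run, a block, a level and a constraint. For a suitable $\delta'$, a union bound therefore makes all estimates from Lemma 2.1 accurate. At most $L$ of them are added, giving error at most $r_j$. The omitted blocks contribute at most $\sum_{h<j}r_h\le3r_j$.

There are $T/2^h$ blocks of height $h$, and each has $\tilde O(2^{h-j})$ positions for level $j$. This makes $\tilde O(T/2^j)$ positions in all. A level-$j$ estimate depends on $t$ only through $\lfloor t/2^j\rfloor$. So a constraint that passes the test in Step is queued for another test only at the next multiple of $2^j$. $\square$

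From now on we assume this event. It has two consequences:

$$
\text{at an alarm }(i,j):\ s_i(X)\le12r_j;\qquad\text{in Local}:\ s_i(X)\ge4r\ \text{ for all } i\notin S. \tag{4}
$$

For a feasible program, let $\Phi(X)=\|X-X^*\|^2$. If $V$ has unit norm, expanding the square gives

$$
V\circ(X^*-X)\ge r\quad\Longrightarrow\quad\Phi(X+rV)\le\Phi(X)-r^2. \tag{5}
$$

**Lemma 4.2.** *If Local halts, its answer is correct. If it returns $Y$ and (1) is feasible, then $\|Y-X\|=r$ and $\Phi(Y)\le\Phi(X)-r^2$.*

*Proof.* The set $\mathcal K_S$ contains every feasible point, so line 1 is correct. In line 2, the unit direction $V$ toward the nearest point of the convex set $\mathcal K_S$ satisfies $V\circ(X^*-X)\ge\operatorname{dist}(X,\mathcal K_S)>r$, and (5) applies.

By (4), the point $Y$ of line 3 satisfies all unread constraints, so it is feasible. If it is optimal over $\mathcal K_S$, it is optimal for (1).

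Otherwise take any $Z\in\mathcal K_S$ with $C\circ Z>C\circ Y$. Every point of the segment $(Y,Z]$ is better than $Y$, so it lies outside the ball. Letting that point tend to $Y$ gives $\|Y-X\|=r$ and $(Y-X)\circ(Z-Y)\ge0$.

Since $C\circ X^*\ge C\circ Y$, the same holds with $(1-\alpha)X^*+\alpha Z$ in place of $Z$, for every $\alpha\in(0,1]$. Letting $\alpha\to0$ gives $(Y-X)\circ(X^*-Y)\ge0$. Now apply (5) with $V=(Y-X)/r$. $\square$

Call a pair $(i,j)$ *genuine* if $\Delta_i<64r_j$. Call a step genuine if it reads a constraint at a genuine alarm. These notions are used only in the analysis.

**Lemma 4.3.** *Every step from $X$ to $Y$ has $\|Y-X\|\le r$ and $\Phi(Y)\le\Phi(X)-r^2+e$, where $e=\frac54r^2$ if the step is genuine and $e=0$ otherwise.*

*Proof.* Lemma 4.2 covers the steps made by Local. For a read at alarm $(i,j)$, put $a=r^2/(100r_j)\le r/100$. By (4),

$$
\Phi(X+aA_i)\le\Phi(X)-2a(\Delta_i-s_i(X))+a^2\le\Phi(X)-2a\Delta_i+\tfrac14r^2 .
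$$

We always have $\Delta_i\ge0$. If the alarm is not genuine, then $2a\Delta_i\ge1.28r^2$. $\square$

The next lemma shows that clipping loses none of this progress and does not amplify the errors.

**Lemma 4.4.** *If Block$(X,h)$ returns $X'$ and contains $B$ genuine steps, then*

$$
\Phi(X')\le\Phi(X)-r_h^2+\tfrac54r^2B .
$$

*In particular, a run that completes its $T$ steps has at least $3T/4$ genuine steps.*

*Proof.* Put $e=\frac54r^2B$. The point $Y$ in Block satisfies $\Phi(Y)\le\Phi(X)-r_h^2+e$. For $h=0$ this is Lemma 4.3. For $h>0$ it follows by induction, because $2r_{h-1}^2=r_h^2$.

If $\|Y-X\|\le r_h$ we are done. Otherwise $X'=(1-\alpha)X+\alpha Y$ with $\alpha=r_h/\|Y-X\|<1$, and

$$
\begin{aligned}
\Phi(X')&=(1-\alpha)\Phi(X)+\alpha\Phi(Y)-\alpha(1-\alpha)\|Y-X\|^2\\
&\le\Phi(X)-\Big(\alpha+\frac1\alpha-1\Big)r_h^2+\alpha e\ \le\ \Phi(X)-r_h^2+e .
\end{aligned}
$$

For a whole run, $\Phi(0)\le1$ and $r_L^2=16$. Hence $0\le1-16+20B/T$. $\square$

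It remains to control the coin tosses. For a given run, let $G$ be the sum of $w_j$ over all genuine pairs $(i,j)$ with $j\ge1$, whether or not they raise an alarm. A genuine pair has $T/2^j=16/r_j^2<2^{16}\Delta_i^{-2}$. Also $\sum_{j\ge1}w_j\le T$. Therefore

$$
G\le mT\qquad\text{and}\qquad G\le L\sum_i\min\{D,T,2^{16}\Delta_i^{-2}\}. \tag{6}
$$

**Lemma 4.5.** *With probability at least $1-\delta/2$, the following hold in every run.*

*(i) The sum of $w_j$ over all alarms is at most $4W+T\min\{D,T\}$.*

*(ii) If $W\ge16G$, fewer than $T/4$ genuine steps read a constraint at a level $j\ge1$.*

*Proof.* Condition on the earlier runs.

(i) Let $P$ be the sum of $p_j$ over the alarms so far, and let $N$ be the number of reads so far. A coin $\xi$ of bias $p$ has $\mathbb E e^{-\xi}\le e^{-(1-1/e)p}$. Hence $\exp((1-1/e)P-N)$ is a supermartingale. Since $N\le T$, Markov's inequality shows that the run ends with $P>4T$ with probability at most $e^{-T}$.

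Alarms with $p_j<1$ have $w_j=p_jW/T$, so they contribute at most $4W$. Alarms with $p_j=1$ cause a read, so there are at most $T$ of them.

(ii) Each pair raises at most one alarm in a run, so we may toss one coin per pair in advance. The set of genuine pairs does not depend on these coins. The expected number of successes among the genuine pairs with $j\ge1$ is at most $GT/W\le T/16$. By the Chernoff bound, this number reaches $T/4$ with probability at most $(e/4)^{T/4}$.

Since $T\ge c\log(m/\delta)$, a union bound over the runs completes the proof. $\square$

**Theorem 4.6** (Main Theorem). *With probability at least $1-\delta$, ExactSDP solves (1), and if (1) is feasible it makes*

$$
\tilde O(H)=\tilde O\Big(m+\sum_i\min\{D,\Delta_i^{-2}\}+D\kappa\Big)
$$

*queries. In that case it adds $\tilde O(\kappa)$ constraints to $S$ in total, and solves $\tilde O(\kappa)$ convex programs, each involving only $\mathcal K$, at most one ball, and these constraints.*

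*Proof.* Assume the event of Lemma 4.1. Any matrix that the algorithm outputs is feasible, by Lemma 4.2. So on an infeasible program it halts with the correct answer. Now let the program be feasible, and assume also the event of Lemma 4.5. Consider a run that completes its $T$ steps.

Suppose that at least $T/2$ of its steps are reads at level 0. By Lemma 4.4, at least $T/4$ of these are genuine. Thus $T/4$ distinct constraints have $\Delta_i<64r=256/\sqrt T$, which implies $\kappa\ge\lfloor T/2^{16}\rfloor$. So $T$ is doubled only when $T=O(\kappa)$, and $T=\tilde O(\kappa)$ in every run. This proves the last sentence of the theorem.

Suppose instead that fewer than $T/2$ steps are reads at level 0. Then more than $T/4$ genuine steps occur at levels $j\ge1$, and Lemma 4.5(ii) gives $W<16G$. By (6) we have $W<16mT$, so the algorithm does not report infeasibility. It therefore halts only in Local, with a correct answer. Moreover, $W$ is doubled only when $W<16G$. By (6) and Lemma 4.5(i), every run satisfies

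$$
\sum_{\text{alarms }(i,j)}w_j=\tilde O\Big(m+\sum_i\min\{D,\kappa,\Delta_i^{-2}\}+\kappa\min\{D,\kappa\}\Big). \tag{7}
$$

We now count queries. Suppose that the lowest level reached by constraint $i$ in a run is $j$. By Lemma 4.1, tracking it takes $\tilde O(T/2^j)$ queries. It also takes at most $D$, since no number is queried twice. So it takes $\tilde O(w_j)$. Either $j=L$ and $w_j=1$, or $(i,j+1)$ was an alarm and $w_j\le2w_{j+1}$. By (7), tracking takes $\tilde O(H)$ queries per run. Full reads take at most $DT=\tilde O(D\kappa)$ per run, and there are $\tilde O(1)$ runs. $\square$

## 5 Applications to Noisy Programs and Pseudo-Metrics

Let $C$, $A_i$ and $\bar b_i$ be arbitrary. Let $b_i=\bar b_i+\sigma g_i$, where $0<\sigma\le1$ and the $g_i$ are independent standard Gaussians. We show that few constraints can then be nearly tight at any feasible point, whatever the dimension.

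**Lemma 5.1.** *Let $M=\sqrt{2\log(4m/\delta)}$ and $\gamma=\sigma/(6M)$. With probability at least $1-\delta$, every feasible $X$ has $O(\sigma^{-2}\log^2(m/\delta))$ constraints with $s_i(X)\le\gamma$. In particular $\kappa=O(\sigma^{-2}\log^2(m/\delta))$.*

*Proof.* We build a net by the perceptron argument, as in [21]. Let $\mathcal N$ be the set of sums of at most $\gamma^{-2}$ terms $\pm\gamma A_i$. It does not depend on the noise, and $|\mathcal N|\le(2m+1)^{1/\gamma^2}$.

Given $X$ with $\|X\|\le1$, start from $Z=0$. While some $|A_i\circ(X-Z)|>\gamma$, add $\pm\gamma A_i$ to $Z$, with the sign of that product. Each addition decreases $\|X-Z\|^2$ by more than $\gamma^2$. So we stop at some $Z\in\mathcal N$ with $|s_i(X)-s_i(Z)|\le\gamma$ for all $i$.

Fix $Z\in\mathcal N$. Let $I_i$ be the event that $s_i(Z)\in[-\gamma,2\gamma]$ and $|g_i|\le M$. Increasing $g_i$ by $3\gamma/\sigma=1/(2M)$ maps $I_i$ into $\{s_i(Z)\le-\gamma\}$. It multiplies the Gaussian density by at least $e^{-1/2-1/8}>1/2$. Hence $\Pr[s_i(Z)<-\gamma]\ge\Pr[I_i]/2$.

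Let $\xi_i$ equal $0$ if $s_i(Z)<-\gamma$, equal $3/2$ on $I_i$, and equal $1$ otherwise. These variables are independent and have mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\prod_i\xi_i\le2|\mathcal N|/\delta$ for every $Z\in\mathcal N$. With probability at least $1-\delta/2$, all $|g_i|\le M$.

Now let $X$ be feasible, with $k$ slacks at most $\gamma$. At its net point no $\xi_i$ vanishes, and at least $k$ of them equal $3/2$. Thus $(3/2)^k\le2|\mathcal N|/\delta$, which is the first claim. Finally, either $\kappa<\gamma^{-2}$ or at least $\kappa$ slacks at $X^*$ are at most $\gamma$. $\square$

**Theorem 5.2.** *With probability at least $1-2\delta$, ExactSDP solves the perturbed program, and if that program is feasible it makes $\tilde O((m+D)/\sigma^2)$ queries.*

*Proof.* Combine Theorem 4.6, Lemma 5.1 and (2). $\square$

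Max-min programs are always feasible, so for them the last condition is not needed. For a perturbed SDP the time in Theorem 3.1 becomes $\tilde O(m/\sigma^2+n^3\operatorname{poly}(1/\sigma)\log^2(1/\epsilon))$. Appendix B shows that the query bound of Theorem 5.2 is tight up to logarithmic factors.

We turn to pseudo-metrics. The algorithm of [1] approximates (3) in time $\tilde O(m/\epsilon^4+n/\epsilon^{6.5})$, and it samples $\tilde O(\epsilon^{-4})$ entries per example.

**Theorem 5.3.** *Each of the following holds with probability at least $1-2\delta$.*

*(i) An exact optimum of (3) is found with $\tilde O(m+\sum_i\min\{n,\Delta_i^{-2}\}+n\kappa)$ queries.*

*(ii) An $\epsilon$-additive approximation is found with $\tilde O((m+n)\kappa)$ queries, in time $\tilde O(m\kappa+n\kappa^3+\operatorname{poly}(\kappa)\log^2(1/\epsilon))$.*

*(iii) On every instance, an $\epsilon$-additive approximation is found with $\tilde O((m+n)/\epsilon^2)$ queries, in time $\tilde O(m/\epsilon^2+n/\epsilon^6+\operatorname{poly}(1/\epsilon))$.*

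*Proof.* Part (i) is Theorem 4.6 with $D=O(n)$.

For (ii), use the variant of Theorem 3.1. It forms only linear combinations of the constraints in $S$, the objective, and projections of such combinations. Projection onto $\mathcal P$ does not enlarge the range of a matrix. So every matrix that occurs has the form $QRQ^\top$, where the $\tilde O(\kappa)$ columns of $Q$ are an orthonormal basis for the vectors read. We work with $R$, and Local then takes time $\tilde O(\operatorname{poly}(\kappa)\log^2(1/\epsilon))$.

To draw positions from $QRQ^\top$, compute $QR$, which has the same row norms, in time $\tilde O(n\kappa^2)$. Then draw a row, compute it in time $\tilde O(n\kappa)$, and draw one of its entries. There are $\tilde O(\kappa)$ blocks and $\tilde O(\kappa)$ positions in total. Tracking takes $\tilde O(m\kappa)$ queries and time, by Lemma 4.1.

For (iii), add Gaussian noise with $\sigma=\epsilon/(4M)$ to the thresholds. On the event in the proof of Lemma 5.1, the objective changes by at most $\epsilon/4$ at every point, and $\kappa=\tilde O(\epsilon^{-2})$. Apply (ii) with accuracy $\epsilon/2$. $\square$

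## 6 Conclusions

The number of entries needed to solve a normalized SDP exactly is governed by the slacks at its optimum, and one algorithm attains the optimal bound up to logarithmic factors without knowing them. For programs with noisy right-hand sides, this bound is that of the sublinear approximation algorithms, with the noise level in place of the accuracy. We have not optimized the arithmetic cost of the small programs solved along the way.

## References

[1] D. Garber and E. Hazan. Approximating semidefinite programs in sublinear time. *NIPS*, 2011.

[2] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[3] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *FOCS*, 2010.

[4] D. Garber and E. Hazan. Almost optimal sublinear time algorithm for semidefinite programming. arXiv:1208.5211, 2012.

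[5] D. Garber and E. Hazan. Sublinear time algorithms for approximate semidefinite programming. *Mathematical Programming*, 158:329–361, 2016.

[6] F. Brandão, A. Dalzell, A. Gilyén, and F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.

[7] Z. Song and R. Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[8] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[9] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 2012.

[10] A. Maiti, R. Boczar, K. Jamieson, and L. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. Preprint, 2023.

[11] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

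[12] V. Bagaria, T. Baharav, G. Kamath, and D. Tse. Bandit-based Monte Carlo optimization for nearest neighbors. *IEEE Journal on Selected Areas in Information Theory*, 2021.

[13] S. Zheng, B. Waggoner, Y. Liu, and Y. Chen. Active information acquisition for linear optimization. *UAI*, 2018.

[14] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[15] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[16] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[17] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. Preprint, 2025.

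[18] S. Chubanov. A strongly polynomial algorithm for linear systems having a binary solution. *Mathematical Programming*, 2012.

[19] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[20] J. Kelner and D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.

[21] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Proof of Theorem 3.1

Constraints with $b_i<-1$ hold on all of $\mathcal K$ and may be dropped, so assume $|b_i|\le1$. Run the algorithm with weights $w_j=T/2^j$. By Lemma 4.1, and by (7) with $D=\infty$, tracking takes time $\tilde O(m+\sum_i\min\{\kappa,\Delta_i^{-2}\}+\kappa^2)$. The remaining work outside Local takes time $\tilde O(n^2\kappa)$.

It suffices to replace Local by a routine that either halts with an $\epsilon$-accurate solution or moves by $rV$, for a unit $V$ satisfying the hypothesis of (5). Section 4 uses nothing else about Local. Note that $r\le1$.

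**An exact penalty.** Define

$$
\mathrm{OPT}=C\circ X^*,\qquad \Lambda=3/\epsilon,\qquad v(Z)=\max\{0,-\min_is_i(Z)\},\qquad F(Z)=C\circ Z-\Lambda v(Z).
$$

Let $X^\circ\in\mathcal K$ have all slacks at least $\epsilon$. For $Z\in\mathcal K$ and $v=v(Z)$, the point $(\epsilon Z+vX^\circ)/(\epsilon+v)$ is feasible and lies within $2v/\epsilon$ of $Z$. Hence $F(Z)\le\mathrm{OPT}-v/\epsilon$. So any $Z\in\mathcal K$ with $F(Z)\ge\mathrm{OPT}-\epsilon$ is an acceptable output.

Define $F_S$ in the same way, using only the constraints in $S$. Then $F_S(X^*)=\mathrm{OPT}$. By (4), $F_S=F$ within distance $4r$ of $X$. For $\lambda\ge0$ let

$$
Y_\lambda=\arg\max_{Z\in\mathcal K}\Big\{\lambda F_S(Z)-\tfrac12\|Z-X\|^2\Big\},\qquad\rho_\lambda=\|Y_\lambda-X\|.
$$

The optimality condition gives, for all $Z\in\mathcal K$,

$$
(Y_\lambda-X)\circ(Z-Y_\lambda)\ge\lambda(F_S(Z)-F_S(Y_\lambda)).
$$

Adding this inequality for two parameters shows that $\|Y_\lambda-Y_{\lambda'}\|\le(1+\Lambda)|\lambda-\lambda'|$. Taking $Z=X^*$ shows that

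$$
\rho_\lambda\le4r\quad\Longrightarrow\quad(Y_\lambda-X)\circ(X^*-Y_\lambda)\ge\lambda(\mathrm{OPT}-F(Y_\lambda))\ge0. \tag{8}
$$

**Computing $Y_\lambda$.** Let $\eta=\epsilon^2r^2/100$ and $\lambda\le16/\epsilon$. For $p\in\mathbb R^S$ with $p\ge0$ and $\sum_ip_i\le1$, put

$$
g(p)=\max_{Z\in\mathcal K}\Big\{\lambda C\circ Z+\lambda\Lambda\sum_{i\in S}p_is_i(Z)-\tfrac12\|Z-X\|^2\Big\}.
$$

The maximizer $Z(p)$ is the projection of $X+\lambda C+\lambda\Lambda\sum_ip_iA_i$ onto $\mathcal K$. It takes one eigendecomposition, and it gives the value and gradient of the convex function $g$. The minimax theorem and strong concavity give $\frac12\|Z(p)-Y_\lambda\|^2\le g(p)-\min g$.

The ellipsoid method in $|S|$ variables therefore finds $\hat Y_\lambda\in\mathcal K$ within $\eta$ of $Y_\lambda$, using $\operatorname{poly}(T)\log(1/\epsilon)$ projections. Write $\hat\rho_\lambda=\|\hat Y_\lambda-X\|$.

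**The routine.** If $\rho_0=\operatorname{dist}(X,\mathcal K)\ge r$, let $V$ point toward the projection of $X$ onto $\mathcal K$. Otherwise $\|X^*-X\|\le3$, and we try $\lambda=16/\epsilon$.

If $\hat\rho_\lambda\le3r$, then (8) gives $\mathrm{OPT}-F(Y_\lambda)\le8r/\lambda\le\epsilon/2$. Since $F$ is $(1+\Lambda)$-Lipschitz, $F(\hat Y_\lambda)\ge\mathrm{OPT}-\epsilon$. We halt with $\hat Y_\lambda$.

If $\hat\rho_\lambda>3r$, we bisect $[0,16/\epsilon]$ until we find $\lambda$ with $\hat\rho_\lambda\in[2r,3r]$. By the Lipschitz bound on $Y_\lambda$, this takes $O(\log(T/\epsilon))$ trials. Then (8) gives $(Y_\lambda-X)\circ(X^*-X)\ge\rho_\lambda^2$, and so

$$
(\hat Y_\lambda-X)\circ(X^*-X)\ge(\hat\rho_\lambda-\eta)^2-3\eta\ge r\hat\rho_\lambda .
$$

We take $V=(\hat Y_\lambda-X)/\hat\rho_\lambda$. The routine is called $\tilde O(\kappa)$ times, which gives the stated running time. $\square$

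## B Lower Bounds

*Proof of Theorem 3.2(i).* Suppose that changing a set of input numbers makes $X^*$ infeasible. The algorithm outputs $X^*$ with probability at least $2/3$ before the change, and at most $1/3$ after it. So on the given instance it queries that set with probability at least $1/3$. One such set is $\{b_i\}$, because we can change $b_i$ to 2.

Fix $i$. Group the pairs of positions $\{(j,l),(l,j)\}$ greedily, closing a group $\Gamma$ as soon as the restriction $X^*_\Gamma$ has $\|X^*_\Gamma\|^2>4\Delta_i^2$. Each closed group has squared norm at most $4\Delta_i^2+2\mu^2$, and the remainder has less. So there are at least $\lfloor\|X^*\|^2/(4\Delta_i^2+2\mu^2)\rfloor$ closed groups.

Replacing $A_i$ by $A_i-X^*_\Gamma/(2\|X^*_\Gamma\|)$ changes only entries in $\Gamma$ and keeps the norm at most 1. It gives $X^*$ the slack $\Delta_i-\|X^*_\Gamma\|/2<0$. Summing over all these disjoint sets, and using $1+\lfloor x\rfloor\ge\max\{1,x\}$, proves the claim. $\square$

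The term $n^2\kappa$ comes from hiding one entry in each of several constraints, as in [3, 4]. Let $h=\lfloor n/2\rfloor$, and let $E_{jl}$ denote a matrix unit.

**Lemma B.1.** *Let $\mathcal K=\mathcal P$, $C=0$, $16\le\beta^{-2}\le h^2/4$, and $k=\lfloor\beta^{-2}/16\rfloor\le m$. For $i\le k$, let $b_i\in[\beta,2\beta]$ and $A_i=(E_{j_il_i}+E_{l_ij_i})/2$, where the positions $(j_i,l_i)$ are independent and uniform in $[h]\times\{h+1,\dots,2h\}$. For $i>k$, let $A_i=0$ and $b_i\le0$.*

*There is always a feasible point with slack $2\beta-b_i$ for all $i\le k$. Any algorithm as in Theorem 3.2 makes $\Omega(n^2/\beta^2)$ queries in expectation.*

*Proof.* Let $R$ be the $h\times h$ block, not necessarily symmetric, that equals $2\beta$ at the chosen positions and zero elsewhere. Then $\|R\|\le1/2$. If $R=U\Sigma V^\top$ is a singular value decomposition, the matrix

$$
\begin{pmatrix}U\Sigma U^\top&R\\R^\top&V\Sigma V^\top\end{pmatrix}
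$$

is positive semidefinite and has norm $2\|R\|\le1$. Padded with zeros if $n$ is odd, it is the required point.

Fix $i\le k$, the coins of the algorithm, and all the other positions. Consider the execution in which $A_i$ is replaced by zero. Mark the first $q=\lfloor h^2/8\rfloor$ positions of $A_i$ that it queries, identifying symmetric positions. If it outputs a matrix in $\mathcal P$, also mark the positions of the block at which that matrix is at least $\beta$. There are at most $\beta^{-2}/2\le h^2/8$ of these.

With probability at least $3/4$, the position $(j_i,l_i)$ is unmarked. In that case the true execution either makes more than $q$ queries to $A_i$, or coincides with the execution above and errs. So it makes more than $q$ queries to $A_i$ with probability at least $3/4-1/3$. Sum over $i\le k$. $\square$

*Proof of Theorem 3.2(ii).* Take $A_i=0$ and $b_i=-\Delta_i$, and let every entry of $C$ be $1/n$. The unique optimum is $X^*=C$, and part (i) gives $\Omega(m+\sum_i\min\{n^2,\Delta_i^{-2}\})$. If $\kappa>h^2/4$, this is already $\Omega(n^2\kappa)$.

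Otherwise sort the slacks in increasing order and apply Lemma B.1 with $\beta=\kappa^{-1/2}$. Use $b_i=2\beta-\Delta_i$ for $i\le k$ and $b_i=-\Delta_i$ for $i>k$. Some choice of the positions then requires $\Omega(n^2\kappa)$ queries. The harder of the two instances proves the claim. $\square$

**Tightness of Theorem 5.2.** Let $\tau=\sigma\sqrt{2\log4m}$, and assume $64\le\tau^{-2}\le\min\{m,h^2\}$. With probability at least $1/2$, all perturbations have size at most $\tau$.

On this event, the first instance above with $\bar b_i=-\tau$ has all its slacks in $[0,2\tau]$, so it requires $\Omega(m/\tau^2)$ queries. On the same event, Lemma B.1 applies with $\beta=2\tau$ if we take $\bar b_i=3\tau$ for $i\le k$ and $\bar b_i=-\tau$ otherwise. Averaging over the noise and then fixing the positions gives an instance that requires $\Omega(n^2/\tau^2)$ queries. Hence, for some unperturbed program over $\mathcal P$, the expected number of queries is $\Omega\big((m+n^2)/(\sigma^2\log m)\big)$, even when only feasible outcomes are counted.
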